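\documentclass[11pt]{article}
\usepackage{fullpage,mathptmx,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Geometric Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence guarantee for MWUMKL, the
multiple kernel learning (MKL) algorithm of Moeller, Raman, Saha and
Venkatasubramanian. The proof tracks one scalar potential, and rests on the
Cauchy--Schwarz inequality and the convexity of $\cosh\sqrt{s}$. It needs no
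semidefinite program, matrix exponential or regret theorem. For $n$ points and
$m$ kernels it gives error $\eps$ in $O(mn\ln(2m)/\eps^2)$ time and $O(mn)$
memory, along with kernel weights that certify the error. Two examples show
where the originally printed bound must be corrected.
\end{abstract}

\section{Introduction}

Multiple kernel learning asks for the combination of $m$ kernels under which
the convex hulls of two classes, with $n$ points in all, are farthest apart.
Moeller et al.~\cite{MRSV} solve this problem with MWUMKL, an algorithm that
selects two points per round and then reweights the kernels. Their main result,
developed in their Section~4 without a numbered theorem, is that MWUMKL reaches
error $\eps$ in $8\rho^2\ln(n)/\eps^2$ rounds, with $\rho=3/2$. This takes
$O(mn\ln(n)/\eps^2)$ time and $O(mn)$ memory. Their argument converts MKL to a
semidefinite program (SDP), diagonalizes the constraint matrices, bounds the
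width, and appeals to the matrix multiplicative weights theorem of Arora and
Kale~\cite{AK}.

In this paper, we analyze the same iterates directly. Our proof (a) consists of
two short lemmas and a telescoping product, (b) uses only textbook
inequalities, (c) assumes neither strong duality nor the KKT conditions, and
(d) holds for every step size and every number of rounds. The result is
Theorem~\ref{thm:main}.

Read literally, the printed statement fails in two respects, so we say exactly
what we prove.

\emph{The logarithm.} The Arora--Kale bound contains the logarithm of the
matrix dimension, which here is $m(n+1)$ rather than $n$. We obtain the smaller
quantity $\ln(2m)$. This gives the printed running time whenever $m$ is
polynomial in $n$. For unrestricted $m$, the printed number of rounds is not
enough.

\emph{The error.} The parameter $\eps$ is an additive error for the normalized
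problem of \cite[Section~4.2]{MRSV}. That paper also quotes a factor $1+\eps$
from the general framework. We prove this version too, with a number of rounds
that includes the squared ratio of radius to margin. Without that ratio it is
false.

Section~\ref{sec:examples} gives both counterexamples.

\section{Related Work}

Lanckriet et al.~\cite{LCBEJ} formulated MKL as a quadratically constrained
program. The reading of the support vector machine (SVM) as a distance between
polytopes is explained by Bennett and Bredensteiner~\cite{BB}, and G\"artner
and Jaggi~\cite{GJ} analyze greedy vertex selection for one kernel. Kakade et
al.~\cite{KST} derive learning bounds logarithmic in $m$ from the strong
convexity of group norms.

The closest work replaces the SDP by symmetric cones. Canyakmaz et
al.~\cite{CLPV} extended multiplicative weights to these cones, and Zheng et
al.~\cite{ZVTL} and Franco Garrido et al.~\cite{FDM} gave solvers of this kind.
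The simplest earlier route to the guarantee that we know is the theorem of Zheng
and Tan~\cite[Theorem~1]{ZT} on symmetric cone games. Applied to a product of
$m$ second-order cones, it gives an additive bound of the same order as ours.
Its proof uses the spectral decomposition in a Euclidean Jordan algebra,
self-duality of the cone, and a generalized Golden--Thompson inequality quoted
from elsewhere. Our contribution is a complete argument without these tools; we
do not claim the rate as new.

Our ingredients also have a history. Comparing upper and lower bounds on a
potential is the usual pattern for multiplicative weights~\cite{AHK}.
Hyperbolic cosine potentials were used by Spencer~\cite{Spencer} for balancing
games, by Zouzias~\cite{Zouzias} for matrices, and by Pinelis~\cite{Pinelis}
for norms of martingales. For one kernel and a step of length exactly $R$,
Lemma~\ref{lem:back} is the scalar form of the $2\times2$ Golden--Thompson
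inequality. Forrester and Thompson~\cite[Section~2.1]{FT} deduce that form from
hyperbolic geometry and note that it can also be checked by power series. We
prove what we need by one application of convexity.

\section{Background}

\paragraph{Notation.}
Let $\vec y\in\{-1,1\}^n$ be the labels, with both classes present, and let
$\vec K_1,\dots,\vec K_m$ be nonzero positive semidefinite kernel matrices.
With $\vec Y=\diag(\vec y)$, put
\[
 \vec G_i=\frac{\vec Y\vec K_i\vec Y}{\tr\vec K_i},\qquad
 \|\vec x\|_i=\sqrt{\vec x^\top\vec G_i\vec x},\qquad
 f(\vec x)=\max_i\|\vec x\|_i .
\]
Each $\vec G_i$ is positive semidefinite with trace $1$. In particular, the
Cauchy--Schwarz inequality
$|\vec x^\top\vec G_i\vec z|\le\|\vec x\|_i\|\vec z\|_i$ holds. We work in
exact arithmetic, and charge unit time for a kernel entry or an elementary
function.

\paragraph{The geometry of MKL.}
The program to be solved \cite[(4.1)]{MRSV} is
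\begin{equation}\label{eq:qcqp}
 \omega^*=\sup\{\,2\balpha^\top\vec 1-f(\balpha)^2:\
 \balpha\ge0,\ \balpha^\top\vec y=0\,\}.
\end{equation}
Its normalized form has the domain
$D=\{\balpha\ge0:\balpha^\top\vec 1=1,\ \balpha^\top\vec y=0\}$. The vertices
of $D$ are the vectors $(\vec e_j+\vec e_k)/2$ with $y_j=1$ and $y_k=-1$. For a
probability vector $\bmu$ of kernel weights, define
\[
 \gamma=\min_{\balpha\in D}f(\balpha),\qquad
 \gamma(\bmu)=\min_{\balpha\in D}
   \Bigl(\sum_i\mu_i\|\balpha\|_i^2\Bigr)^{1/2}.
\]
Thus $2\gamma(\bmu)$ is the distance between the two hulls under the kernel
$\sum_i\mu_i\vec K_i/\tr\vec K_i$. An average is at most a maximum, so
$\gamma(\bmu)\le\gamma$.

Every feasible vector of \eqref{eq:qcqp} is $c\balpha$ with $c\ge0$ and
$\balpha\in D$. The best choice, $c=1/f(\balpha)^2$, has value
$1/f(\balpha)^2$. Hence $\omega^*=1/\gamma^2$, where $1/0=\infty$. In the same
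way, the SVM with fixed weights $\bmu$ has value
$\omega(\bmu)=1/\gamma(\bmu)^2$.

\paragraph{The radius.}
Let $R>0$ be any upper bound for $f$ on $D$. By convexity it suffices to check
the vertices, where
\[
 \|(\vec e_j+\vec e_k)/2\|_i^2
 \le\tfrac12\bigl((\vec G_i)_{jj}+(\vec G_i)_{kk}\bigr)\le\tfrac12 .
\]
So $R^2=1/2$ is always allowed, and $R^2=1/n$ is allowed if every kernel has a
constant diagonal.

\section{Our Analysis}

\paragraph{Overview.}
Fix a step size $\eta>0$ and define
\[
 \Phi(\vec x)=\sum_{i=1}^m\cosh(\eta\|\vec x\|_i),\qquad
 \vec g(\vec x)=\sum_{i:\,\|\vec x\|_i>0}
   \frac{\sinh(\eta\|\vec x\|_i)}{\|\vec x\|_i}\,\vec G_i\vec x .
\]
In each round, Algorithm~\ref{alg} adds to $\vec x$ a vertex $\vec v$ that
minimizes $\vec g(\vec x)^\top\vec v$ over $D$. We show that the ratio
$\vec g(\vec x)^\top\vec v/\Phi(\vec x)$ bounds the growth of $\Phi$ from above
and the margin from below.

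\begin{algorithm}[H]
\caption{MWUMKL, with a certificate}\label{alg}
\begin{algorithmic}
 \REQUIRE step size $\eta>0$, number of rounds $T\ge1$
 \STATE $\vec x\leftarrow\vec 0$
 \FOR{$t=1,\dots,T$}
  \STATE \emph{backward:} $\vec g\leftarrow\vec g(\vec x)$
  \STATE \emph{forward:} $\vec v\leftarrow(\vec e_j+\vec e_k)/2$, where $g_j$
    and $g_k$ are smallest in the positive and negative class
  \STATE \emph{record:} $\ell_t\leftarrow\vec g^\top\vec v/\Phi(\vec x)$, and
    $\mu^{(t)}_i\leftarrow\cosh(\eta\|\vec x\|_i)/\Phi(\vec x)$ for each $i$
  \STATE $\vec x\leftarrow\vec x+\vec v$
 \ENDFOR
 \RETURN $\bar{\balpha}=\vec x/T$, and the pair
   $(\ell,\bmu)=(\ell_t,\bmu^{(t)})$ with the largest $\ell_t$
\end{algorithmic}
\end{algorithm}

These are the iterates of \cite{MRSV} when
$\eta=-\frac1{2\rho}\ln(1-\frac{\eps}{2\rho})$. Indeed, apart from a numerical
shortcut against overflow, their routine \textsc{Exponentiate}-$M$ returns
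$-(2/S)\,\vec g(\vec x)$ with a normalizer $S>0$. Their routine
\textsc{Find}-$\balpha$ then takes the largest entry in each class. We have
added only the record line, which does not affect $\vec x$.

\subsection{The backward step}

\begin{lemma}\label{lem:back}
For all $\vec x\in\mathbb R^n$ and $\vec v\in D$,
\[
 \Phi(\vec x+\vec v)\le\Phi(\vec x)\cosh(\eta R)
   +\frac{\vec g(\vec x)^\top\vec v}{R}\,\sinh(\eta R).
\]
\end{lemma}

\begin{proof}
Let $u_i=\|\vec x\|_i$. By Cauchy--Schwarz,
$\vec x^\top\vec G_i\vec v=c_iu_iR$ for some $c_i\in[-1,1]$. Then
\[
 \|\vec x+\vec v\|_i^2\le u_i^2+2c_iu_iR+R^2
 =\frac{1+c_i}2(u_i+R)^2+\frac{1-c_i}2(u_i-R)^2 .
\]
The function $s\mapsto\cosh(\eta\sqrt s)=\sum_{k\ge0}\eta^{2k}s^k/(2k)!$ is
increasing and convex on $[0,\infty)$, so
\begin{align*}
 \cosh(\eta\|\vec x+\vec v\|_i)
 &\le\frac{1+c_i}2\cosh(\eta u_i+\eta R)+\frac{1-c_i}2\cosh(\eta u_i-\eta R)\\
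 &=\cosh(\eta u_i)\cosh(\eta R)+c_i\sinh(\eta u_i)\sinh(\eta R).
\end{align*}
Sum over $i$, using $\sum_ic_i\sinh(\eta u_i)=\vec g(\vec x)^\top\vec v/R$.
\end{proof}

\subsection{The forward step}

\begin{lemma}\label{lem:forward}
In every round, $\ell_t\le\gamma(\bmu^{(t)})$.
\end{lemma}

\begin{proof}
For every $\balpha\in D$,
\[
 \ell_t\le\frac{\vec g(\vec x)^\top\balpha}{\Phi(\vec x)}
 \le\sum_i\frac{\sinh(\eta\|\vec x\|_i)}{\Phi(\vec x)}\,\|\balpha\|_i
 \le\sum_i\mu_i^{(t)}\|\balpha\|_i
 \le\Bigl(\sum_i\mu_i^{(t)}\|\balpha\|_i^2\Bigr)^{1/2}.
\]
The four steps use the choice of $\vec v$, Cauchy--Schwarz, $\sinh\le\cosh$,
and Cauchy--Schwarz with $\sum_i\mu_i^{(t)}=1$.
\end{proof}

\subsection{Putting the steps together}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} uses $O(mnT)$ time and $O(mn)$ memory. Its output satisfies
$\bar{\balpha}\in D$ and
\[
 \ell\le\gamma(\bmu)\le\gamma\le f(\bar{\balpha})\le\ell+\Delta,
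 \qquad\text{where}\quad
 \Delta=\frac{\eta R^2}{2}+\frac{\ln(2m)}{\eta T}.
\]
In particular, both $\bar{\balpha}$ and $\bmu$ are within $\Delta$ of optimal.
\end{theorem}

\begin{proof}
The vector $\bar{\balpha}$ is an average of vertices, so it lies in $D$. Given
Lemma~\ref{lem:forward}, only the last inequality needs proof. Note that
$\ell\ge\ell_1=0$, and that $\vec g(\vec x)^\top\vec v\le\ell\,\Phi(\vec x)$ in
every round. By Lemma~\ref{lem:back},
\[
 \frac{\Phi(\vec x+\vec v)}{\Phi(\vec x)}
 \le\cosh(\eta R)\Bigl(1+\frac{\ell}{R}\tanh(\eta R)\Bigr)
 \le e^{\eta^2R^2/2+\eta\ell},
\]
since $\cosh z\le e^{z^2/2}$, $\tanh z\le z$ and $1+z\le e^z$ for $z\ge0$.
Multiplying over the rounds, starting from $\Phi(\vec 0)=m$, gives
\[
 \tfrac12e^{\eta Tf(\bar{\balpha})}\le\Phi(T\bar{\balpha})
 \le m\,e^{T(\eta^2R^2/2+\eta\ell)} .
\]
Take logarithms and divide by $\eta T$.

For the cost, store the $m$ vectors $\vec G_i\vec x$ and the best recorded
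pair. Updating $\vec G_i\vec x$ requires two columns of $\vec K_i$, and all
other quantities in a round are computed from the stored vectors in $O(mn)$
time.
\end{proof}

\paragraph{Running time.}
It remains only to substitute parameters.

\begin{corollary}\label{cor}
Let $0<\eps\le1$, and take $R^2=1/2$ in parts (a) and (b).
\begin{enumerate}
\item[(a)] If $\eta=2\eps$ and $T=\lceil\ln(2m)/\eps^2\rceil$, then
$\Delta\le\eps$ and the time is $O(mn\ln(2m)/\eps^2)$.

\item[(b)] Take the step size of \cite{MRSV} with $\rho=3/2$, and
$T\ge8\rho^2\ln(N)/\eps^2$ for some $N\ge2$. Then
\[
 \Delta\le\eps\Bigl(\frac1{24}+\frac{\ln(2m)}{2\ln N}\Bigr).
\]
For the matrix dimension $N=m(n+1)$, this is always at most $\eps$. For the
printed choice $N=n$, it is at most $\eps$ if $2m\le n^{23/12}$, and it is
$O(\eps)$ if $m\le n^{O(1)}$.

\item[(c)] Suppose $\gamma>0$. If $T\ge32(R/\gamma)^2\ln(2m)/\eps^2$ and
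$\eta=R^{-1}\sqrt{2\ln(2m)/T}$, then $\bar{\balpha}/f(\bar{\balpha})^2$ is
feasible for \eqref{eq:qcqp} with value at least $\omega^*/(1+\eps)$, and
$\omega(\bmu)\le(1+\eps)\omega^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), each term of $\Delta$ is at most $\eps/2$. In (b), the step size
$\eta=-\frac13\ln(1-\eps/3)$ lies between $\eps/9$ and $\eps/6$, and
$T\ge18\ln(N)/\eps^2$. In (c),
$\Delta=R\sqrt{2\ln(2m)/T}\le\eps\gamma/4$. Hence
$\ell\ge(1-\eps/4)f(\bar{\balpha})$, and so
\begin{equation}\label{eq:test}
 f(\bar{\balpha})^2\le(1+\eps)\,\ell^2 .
\end{equation}
Both claims now follow from
$1/f(\bar{\balpha})^2\le\omega^*\le\omega(\bmu)\le1/\ell^2$.
\end{proof}

\paragraph{Practical remarks.}
Part (c) needs no guess for $\gamma$. Run the algorithm with $T=1,2,4,\dots$
and the corresponding $\eta$ until \eqref{eq:test} holds. The total number of
rounds is at most four times the stated bound.

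The $2$-norm soft margin adds a multiple of $\vec I$ to each $\vec G_i$, which
changes only $R$ in Theorem~\ref{thm:main}. The inequalities of the theorem
also hold if $D$ is cut down by upper bounds on $\balpha$, provided that
$\vec v$ minimizes $\vec g^\top\vec v$ over the smaller, nonempty set.

Our weights $\bmu$ come from the best round, and use hyperbolic cosines that
MWUMKL already computes. Section~4.3 of \cite{MRSV} suggests a different
formula, read off the last round and motivated by complementary slackness. No
error bound is derived there for that formula, and we claim none.

\section{Examples}\label{sec:examples}

We now justify the two corrections made in the introduction.

\paragraph{Many kernels.}
Let $n=3$, $\vec y=(1,1,-1)$, $\vec K_1=\vec e_1\vec e_1^\top$ and
$\vec K_2=\dots=\vec K_m=\vec e_2\vec e_2^\top$. On $D$ we have
$f(\balpha)=\max(\alpha_1,\alpha_2)$, so $\gamma=1/4$. The forward step compares
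\[
 g_1=\sinh(\eta x_1)\qquad\text{with}\qquad g_2=(m-1)\sinh(\eta x_2).
\]
Fix any $\eta>0$ and $T\ge4$, and take $m$ so large that
$(m-1)\sinh(\eta/2)>\sinh(\eta T/2)$. Once point $2$ has been selected we have
$x_2\ge1/2$ and $x_1\le T/2$, so it is never selected again. Therefore
\[
 f(\bar{\balpha})\ge\frac{T-1}{2T}\ge\gamma+\frac18 .
\]
The printed parameters depend only on $n$ and $\eps$, so for $\eps<1/8$ they
fail when $m$ is large.

\paragraph{Small margins.}
Let $m=1$ and $\vec K_1=\vec I$, with $n/2$ points in each class. Then
$f(\balpha)^2=\frac1n\sum_j\alpha_j^2$, so $\gamma=1/n$ and $\omega^*=n^2$, and
we may take $R^2=1/(2n)$. The output has at most $2T$ nonzero entries, which
gives $f(\bar{\balpha})^2\ge1/(2Tn)$. Its best multiple thus has value at most
$2Tn$ in \eqref{eq:qcqp}. Even a factor of $2$ requires
\[
 T\ge n/4=\tfrac12(R/\gamma)^2 .
\]
So the factor $(R/\gamma)^2$ in Corollary~\ref{cor}(c) cannot be removed, and
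$O(\ln n)$ rounds do not suffice.

No other deterministic algorithm that accesses the kernel through its entries
attains relative error in the printed time either. Suppose that, on this input,
it never reads the entry for some pair $\{j,k\}$ with opposite labels. Change
that symmetric pair of entries to $1-\tau$, where $0<\tau<1$. The kernel stays
positive semidefinite and the output is unchanged. But the vertex
$(\vec e_j+\vec e_k)/2$ now shows that $\omega^*\ge2n/\tau$, which is
arbitrarily large. Approximating $\omega^*$ within any fixed factor therefore
requires reading $n^2/4$ entries.

\section{Conclusions and Future Work}

The convergence of MWUMKL follows from one convexity inequality for a sum of
hyperbolic cosines, and the same calculation certifies the kernel weights. We
leave open whether a different algorithm can reach additive error $\eps$ in
$O(mn\ln(n)/\eps^2)$ time when $m$ is superpolynomial in $n$.

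\end{document}
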